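# Exact Forgetting Rates for Variance Matrix Autoregressions: Long-Run Transition Densities of Inverse Wishart Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the inverse Wishart autoregressive (IW-AR) process of Fox and West (2011) forgets its initial value. Those authors prove exponential forgetting of the conditional mean, either as the degree of freedom $n$ tends to infinity or when the parameters and the initial matrix share eigenvectors. We obtain an asymptotic equivalent for the whole transition density, with explicit constant and limiting profile, in every dimension and for every valid parameter value. From almost every starting matrix, the total variation distance to stationarity is asymptotic to a positive multiple of $\lambda^t$, $\lambda^tt^{-1/2}$ or $\lambda^tt^{-3/2}$, according as $n>2$, $n=2$ or $n<2$. In the last case the distribution forgets exponentially faster than its mean. After the contributions of low-order moments are removed, the same transition recurs at $n=6,10,14,\ldots$.

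*Keywords:* Exponential forgetting; Kontorovich–Lebedev transform; matrix-variate autoregression; mixing coefficients; multivariate stochastic volatility.

## 1. Introduction

A stationary model for time-varying variance matrices implies a horizon beyond which current volatility says little about future volatility. Three questions about that horizon are: (i) how fast forecast distributions approach the stationary margin; (ii) what shape the remaining discrepancy takes; and (iii) whether the conditional mean is a reliable guide to either.

We study these questions for the IW-AR(1) process of Fox and West (2011), a Markov chain of $q\times q$ variance matrices $\Sigma_t$ with degree of freedom $n$, marginal mean $S$ and autoregressive matrix $F$. Their exponential forgetting result (Theorem 3.5) evaluates $E[\Sigma_t\mid\Sigma_0]$ up to an error $O(n^{-1})$ that is not shown to decay with $t$. Their Theorem 3.6 treats fixed $n$, assuming that $F$, $S$ and $\Sigma_0$ have common eigenvectors. Both concern only the mean.

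Our main result, Theorem 3.2, removes both restrictions and applies to the full conditional distribution. In its simplest form, it says that the density of $\Sigma_t$ relative to the stationary law satisfies

$$p_t(\Sigma_0,\Sigma)=1+b_t\{c\,h(\Sigma_0)\tilde h(\Sigma)+o(1)\},$$

where the rate $b_t$, the constant $c>0$ and the functions $h,\tilde h$ are all identified. Reversibility is not needed. The proof has three steps. Rank-one Laplace transforms of $\Sigma_t$ are computed using a product formula for Bessel functions. By time reversal, these transforms dominate the derivatives of the transition density. A gap between singular values then shows that they determine its limit.

Section 2 sets up the model, Section 3 states the results and Section 4 examines special cases. Section 5 discusses earlier work and Section 6 concludes. The longer proofs are in the Appendix.

We write $|\cdot|$ for Euclidean length or determinant, $\|\cdot\|$ for the operator norm and $\le$ for the usual order on symmetric matrices. The unit sphere $\mathbb S\subset\mathbb R^q$ carries surface measure $dv$, which is counting measure if $q=1$. Positive constants $C,\epsilon$ may change from line to line and never depend on $t$.

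## 2. The IW-AR(1) Process and Associated Operators

### 2.1 Construction and Standardization

Let $IW_q(d,A)$ have density proportional to $|\Sigma|^{-(d+2q)/2}\exp\{-\operatorname{tr}(A\Sigma^{-1})/2\}$. Take $n>0$, with $S$ and $V=S-FSF'$ positive definite. The process is

$$\Sigma_t=\Psi_t+\Upsilon_t\Sigma_{t-1}\Upsilon_t',\qquad \Psi_t\sim IW_q(n+q+2,nV),\qquad \Upsilon_t\mid\Psi_t\sim N(F,\Psi_t,(nS)^{-1}),\tag{2.1}$$

with innovations independent over time. Denote its transition kernel by $P$ and its stationary law by $\mu=IW_q(n+2,nS)$. Iteration gives

$$\Sigma_t=B_t+A_t\Sigma_0A_t',\qquad A_t=\Upsilon_t\cdots\Upsilon_1,$$

where $B_t$ is the process started from $0$.

Replacing $\Sigma_t$ by $(nS)^{-1/2}\Sigma_t(nS)^{-1/2}$ and $F$ by $S^{-1/2}FS^{1/2}$, we assume without loss of generality that $nS=I$. Then $\|F\|<1$. Put

$$W=I-FF',\qquad a=(n+2)/2>1.$$

Under $\mu$, each $u'\Sigma u$ with $u\in\mathbb S$ is inverse gamma $IG(a,1/2)$. Thus $\|\Sigma\|$ has finite moments of all positive orders below $a$.

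**Reverse time.** A tilde marks any object of the model in which $F$ is replaced by $F'$. In stationarity, $\Sigma_0$ and $\Sigma_1$ are the diagonal blocks of an inverse Wishart matrix with scale $\left(\begin{smallmatrix}I&F'\\F&I\end{smallmatrix}\right)$. Exchanging the blocks, as in Fox and West (2011, Section 3.3), gives

$$\mu(d\Sigma_0)P(\Sigma_0,d\Sigma)=\mu(d\Sigma)\tilde P(\Sigma,d\Sigma_0).\tag{2.2}$$

So $P$ and $\tilde P$ are adjoint for $\langle f,g\rangle=\int fg\,d\mu$. For positive definite $\Sigma_0$ and $t\ge1$, the law $P^t(\Sigma_0,\cdot)$ has a bounded continuous density $p_t(\Sigma_0,\cdot)$ relative to $\mu$; see Appendix C.1.

### 2.2 Polynomial Moments

Call an integer $j\ge1$ *admissible* if $2(j-1)<a$, that is, if $n>4j-6$. The value $j=1$ is always admissible, and admissibility implies $j<a$.

For admissible $j$, the polynomials in $\Sigma$ of degree less than $j$ lie in $L^2(\mu)$. Let $\{f_i\}$ be an orthonormal basis for them, and put $\Pi f=\sum_i\langle f,f_i\rangle f_i$ whenever these integrals converge absolutely. By eqn. (2.1), both $P$ and $\tilde P$ preserve this space of polynomials, so both commute with $\Pi$. The part of the transition density determined by moments of order below $j$ is

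$$p_t^{[j]}(\Sigma_0,\cdot)=\Pi p_t(\Sigma_0,\cdot)=\sum_iE[f_i(\Sigma_t)\mid\Sigma_0]\,f_i.$$

It is computed from the $t$th power of a finite matrix, and $p_t^{[1]}=1$.

### 2.3 Directional Moment Operators

For $0\le\operatorname{Re}z\le2a$ and continuous $g$ on $\mathbb S$, define

$$M_zg(u)=E\big[|\Upsilon'u|^z\,g(\Upsilon'u/|\Upsilon'u|)\big].$$

**Lemma 2.1.** *The operator $M_z$ has kernel*

$$m_z(u,v)=c_0\,(u'Wu)^{a+q/2}\int_{-\infty}^{\infty}\frac{\cosh\{(z-a)\theta\}}{(2\cosh\theta-2u'Fv)^{a+q}}\,d\theta,\qquad c_0=\frac{\Gamma(a+q)}{\pi^{q/2}\Gamma(a+q/2)}.\tag{2.3}$$

*For real $z\in[0,2a]$ there are $k(z)>0$, a positive continuous function $r_z$ and a probability measure $\ell_z$ of full support such that*

$$M_zr_z=k(z)r_z,\qquad \ell_zM_z=k(z)\ell_z,\qquad \ell_z(r_z)=1,$$

*and $k(z)^{-t}M_z^tg\to\ell_z(g)r_z$ uniformly. The ratio $E\|A_t\|^z/k(z)^t$ is bounded away from $0$ and $\infty$. The function $k$ is continuous, decreases strictly on $[0,a]$ from $k(0)=1$, and satisfies*

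$$k(z)=k(2a-z)=\tilde k(z).$$

*Proof.* See Appendix A. ∎

The minimum of $k$ is therefore at $a$ for every $F$. This is why the transitions below depend on $n$ alone.

## 3. Forgetting Properties

### 3.1 Conditional Mean

We first settle the forgetting of the mean for all parameter values.

**Theorem 3.1.** *Let $H=\int vv'\,\ell_2(dv)$. Uniformly in $u\in\mathbb S$,*

$$k(2)^{-t}\,u'\{E[\Sigma_t\mid\Sigma_0]-S\}u\to r_2(u)\operatorname{tr}\{H(\Sigma_0-S)\}.$$

*In standardized or original coordinates, $k(2)$ is the unique positive solution $x$ of*

$$\sum_{i\ge0}x^{-i-1}\operatorname{tr}(S^{-1}F^iVF'^{\,i})=n+q.\tag{3.1}$$

*Proof.* By stationarity, $E[\Sigma_t\mid\Sigma_0]-S=E[A_t(\Sigma_0-S)A_t']$. The limit is Lemma 2.1 applied to $g(v)=v'(\Sigma_0-S)v$.

Since $E[\Upsilon X\Upsilon']=FXF'+\operatorname{tr}(X)W/(n+q)$, the equation for $\ell_2$ gives

$$k(2)H=F'HF+\theta I,\qquad \theta=\operatorname{tr}(HW)/(n+q)>0.$$

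Testing on complex eigenvectors of $F$ shows that $k(2)$ exceeds the squared spectral radius of $F$. Hence $H=\theta\sum_ik(2)^{-i-1}F'^{\,i}F^i$. Multiplying by $W$ and taking traces gives eqn. (3.1), whose left side is strictly decreasing where finite. ∎

### 3.2 Transition Density

Fix an admissible $j$, and set

$$s=\min(2j,a),\qquad\lambda=k(s)<1,\qquad r=r_s,\qquad\ell=\ell_s.$$

Let $K_\nu$ be the modified Bessel function of the second kind, and let

$$R_j(x)=(-1)^j\Big\{e^{-x}-\sum_{i<j}\frac{(-x)^i}{i!}\Big\}=\frac{x^j}{(j-1)!}\int_0^1(1-\theta)^{j-1}e^{-\theta x}\,d\theta.\tag{3.2}$$

There are three regimes, each with a rate $b_t$ and a function $w$ on $[0,\infty)$.

| Regime | Condition | $b_t$ | $w(\sigma)$ |
|---|---|---|---|
| I | $n>4j-2$, i.e. $2j<a$ | $\lambda^t$ | $\sigma^j$ |
| II | $n=4j-2$, i.e. $2j=a$ | $\lambda^tt^{-1/2}$ | $\sigma^j$ |
| III | $n<4j-2$, i.e. $2j>a$ | $\lambda^tt^{-3/2}$ | $\int_0^\infty R_j(\sigma y^2/2)K_0(y)y^{-a-1}dy$ |

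By Lemma 2.1, the reverse-time model has the same $b_t$. Define the profile

$$h=(I-\Pi)\Phi,\qquad \Phi(\Sigma)=\int w(v'\Sigma v)\,\ell(dv).$$

With $Z\sim N(0,I_q)$, define also the positive constants

$$J=\iint\frac{E[|u'Z|^{2a-s}|v'Z|^s]}{E|Z_1|^{2a}}\,\ell(du)\tilde\ell(dv),\qquad \omega^2=\frac1{k(a)}\iint\partial_z^2m_z(u,v)\big|_{z=a}\,r_a(v)\,dv\,\ell_a(du).$$

**Theorem 3.2.** *For every dimension $q$, all valid $(n,F,S)$, every admissible $j$ and every positive definite $\Sigma_0$,*

$$\frac{p_t(\Sigma_0,\Sigma)-p_t^{[j]}(\Sigma_0,\Sigma)}{b_t}\longrightarrow c\,h(\Sigma_0)\,\tilde h(\Sigma)\qquad(t\to\infty).$$

*The convergence is uniform on bounded sets of $\Sigma$, and holds in $L^\alpha(\mu)$ for $1\le\alpha<2a/s$. The profiles are not identically zero, and $Ph=\lambda h$, $\tilde P\tilde h=\lambda\tilde h$. The constant $c$ is positive and finite. In Regimes I, II and III it equals, respectively,*

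$$\frac1{\langle h,\tilde h\rangle},\qquad \sqrt{\frac2\pi}\,\frac{2^{a-1}\Gamma(a)}{\omega J},\qquad \sqrt{\frac2\pi}\,\frac{2^{2a+1}\Gamma(a)}{\omega^3\,\Gamma(-a/2)^2\,J}.\tag{3.3}$$

*Proof.* See Appendices B and C. ∎

The choice $j=1$ describes the distance to stationarity. The largest admissible $j$ always falls in Regime II or III. So for every $n$, the transition density is a finite polynomial part plus a remainder of order $k(a)^tt^{-3/2}$, except at $n=2,6,10,\ldots$, where the order is $k(a)^tt^{-1/2}$.

### 3.3 Total Variation and Mixing

Let $\|\cdot\|_{TV}$ denote the supremum of the absolute value over events. The absolute regularity coefficient of the stationary chain is $\beta(t)=\int\|P^t(\Sigma,\cdot)-\mu\|_{TV}\,\mu(d\Sigma)$.

**Theorem 3.3.** *Take $j=1$. There is a constant $C$ such that, for every law $\mu_0$ with finite mean on the non-negative definite matrices and all $t\ge1$,*

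$$\|\mu_0P^t-\mu\|_{TV}\le Cb_t\Big(1+\int\|\Sigma\|\,d\mu_0\Big).$$

*Moreover, $b_t^{-1}(\mu_0P^t-\mu)\to c\,\mu_0(h)\,\tilde h\,\mu$ in total variation, and*

$$\frac{\|\mu_0P^t-\mu\|_{TV}}{b_t}\to\frac c2\,|\mu_0(h)|\,\mu(|\tilde h|),\qquad \frac{\beta(t)}{b_t}\to\frac c2\,\mu(|h|)\,\mu(|\tilde h|)>0.$$

*Proof.* See Appendix D. ∎

For $j=1$, the profile $h$ increases strictly along each ray from the origin. Its zero set is thus Lebesgue null, and $b_t$ is the exact order from almost every starting matrix. When $n<2$ we have $\lambda=k(a)<k(2)$, so the distribution converges exponentially faster than the mean.

### 3.4 Starting from the Marginal Mean

From $\Sigma_0=S$ the conditional mean is constant in time, and carries no information about convergence.

**Corollary 3.4.** *If $n\ne2$, then $\|P^t(S,\cdot)-\mu\|_{TV}$ is asymptotic to a positive multiple of*

$$k(a)^tt^{-3/2}\ \ (n<6),\qquad k(4)^tt^{-1/2}\ \ (n=6),\qquad k(4)^t\ \ (n>6).$$

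*Proof.* For $n<2$ take $j=1$. Then $w$ is strictly concave, and Jensen's inequality gives $h(S)>\mu(h)=0$. For $n>2$ take $j=2$. Then $p_t^{[2]}(S,\cdot)=1$, the function $w$ is strictly convex and $\Pi\Phi$ is affine, so $h(S)<\mu(h)=0$. Apply Theorem 3.2 with $\alpha=1$. ∎

## 4. Special Cases and Examples

**Scalar autoregressive matrix.** If $F=\rho I$, rotation invariance makes $r_z=1$ and $\ell_z$ uniform, so $k(z)=E|\Upsilon'u|^z$. Averaging the noncentral chi-squared moment formula over $u'\Psi u$ and applying Pfaff's transformation gives

$$k(z)=\frac{\Gamma\{(q+z)/2\}\,\Gamma\{a+(q-z)/2\}}{\Gamma(q/2)\,\Gamma(a+q/2)}\ {}_2F_1\!\left(-\frac z2,\frac z2-a;\frac q2;\rho^2\right).$$

In particular, $k(2)=(n\rho^2+q)/(n+q)$. For $q=n=1$ and $\rho=0$, the mean converges like $2^{-t}$. The mixing coefficients instead decay like $\lambda^tt^{-3/2}$, with $\lambda=\Gamma(5/4)^2/\sqrt\pi\approx0.464$.

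**Reversible processes.** If $F=F'$ in standardized coordinates, then $\tilde P=P$. With $j=1$,

$$\int\{p_t(\Sigma_0,\cdot)-1\}^2d\mu=p_{2t}(\Sigma_0,\Sigma_0)-1=b_{2t}\{c\,h(\Sigma_0)^2+o(1)\}.$$

For $n\le2$ we have $b_{2t}/b_t^2\to\infty$. Theorem 3.2 therefore cannot be extended to $\alpha=2$ in this case.

**The EEG model.** The application in Fox and West (2011) has $q=10$, $n=6$, $F=\operatorname{diag}(\rho_1,\ldots,\rho_q)$ and unrestricted $S$, so it lies outside their shared eigenvector condition. By eqn. (3.1), its mixing coefficients are asymptotic to a multiple of $\lambda^t$, where $\lambda$ is the root above $\max_i\rho_i^2$ of

$$\sum_{i,l}(S^{-1})_{il}S_{il}\,\frac{1-\rho_i\rho_l}{\lambda-\rho_i\rho_l}=16.$$

Started from $S$, this model sits exactly at the transition in Corollary 3.4.

## 5. Related Work

**General convergence results.** Kołodziejek and Szpojankowski (2026, Theorem 3.1) show that recursions of the form (2.1) converge in distribution under a negative Lyapunov exponent and logarithmic moment conditions. Drift arguments give geometric ergodicity for random coefficient and BEKK models (Feigin and Tweedie, 1985; Boussama, Fuchs and Stelzer, 2011), and Madras and Sezer (2010) give quantitative upper bounds for iterated random maps. These results do not provide asymptotic equivalents. Appendix D uses the one-shot coupling idea of Roberts and Rosenthal (2002).

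**Products of random matrices.** The operators $M_z$ are those of Kesten (1973) and Guivarc'h and Le Page (2016). Lemma C.2 is an elementary counterpart, for this model, of the simplicity of the leading exponent proved in the latter paper.

**Three regimes in scalar problems.** The corrections $1$, $t^{-1/2}$ and $t^{-3/2}$ are familiar from subcritical branching processes in random environment (Geiger, Kersting and Vatutin, 2003; Grama, Lauvergnat and Le Page, 2019). They also arise for exponential functionals of random walks (Xu, 2022). These are the closest precedents for our rates, and they concern expectations driven by a scalar walk. For products of non-negative matrices, Peigné and Pham (2023) obtain a rough estimate of a survival probability in the third regime. Our argument treats a density on the whole matrix cone and uses an exact formula in place of fluctuation theory.

**Solvable inverse gamma and inverse Wishart dynamics.** The inverse gamma diffusion has an expansion in finitely many polynomials and a continuum of Whittaker functions (Wong, 1964; Leonenko and Šuvak, 2010). Theorem 3.2 has the same shape. Gautié, Bouchaud and Le Doussal (2021) solve the eigenvalue dynamics of a complex matrix version of that diffusion. Arista, Bisi and O'Connell (2021) study a different discrete matrix recursion through a killed random walk, much like our kernel $Q$ below. The link between Macdonald's product formula and the Kontorovich–Lebedev transform is classical; see Sousa, Guerra and Yakubovich (2019).

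## 6. Final Comments

The conditional mean gives the exact mixing order of the IW-AR(1) process precisely when the stationary law has finite variance, that is, when $n>2$. Where $h(\Sigma_0)=0$, Theorem 3.2 gives only a remainder $o(b_t)$. In particular, we have not identified the exact order for $n=2$ and $\Sigma_0=S$. Extensions to the higher-order IW-AR models also remain open.

## Appendix A. Proof of Lemma 2.1

For $\xi\ne0$, put $\psi=\xi'\Psi\xi$ and $\eta=\Upsilon'\xi$. Then $\psi\sim IG(a+q/2,\xi'W\xi/2)$ and $\eta\mid\psi\sim N(F'\xi,\psi I)$. Their joint density is

$$\frac{c_0(\xi'W\xi)^{a+q/2}}{2^{a+q}\Gamma(a+q)}\,\psi^{-a-q-1}\exp\Big\{-\frac{|\xi|^2-2\xi'F\eta+|\eta|^2}{2\psi}\Big\}.\tag{A.1}$$

Taking $\xi=u$, integrating out $\psi$ and writing $\eta=e^\theta v$ gives eqn. (2.3).

For real $z$ the kernel is continuous and strictly positive. By Jentzsch's theorem, such an operator on a compact space has a positive eigenvalue $k(z)$ with a positive continuous eigenfunction $r_z$. The Markov transition density

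$$m_z(u,v)r_z(v)/\{k(z)r_z(u)\}\tag{A.2}$$

is bounded below, so its chain is uniformly ergodic. Writing its stationary law as $r_z\ell_z$, with $r_z$ suitably scaled, gives $\ell_z$ and the stated convergence. The bounds on $E\|A_t\|^z$ follow from $M_z^t1(u)=E|A_t'u|^z$.

If $m_{z'}\le Cm_z$ everywhere, then $k(z')\le Ck(z)$. Eqn. (2.3) and compactness of $\mathbb S$ therefore give continuity, strict monotonicity and $k(z)=k(2a-z)$.

Finally, let $\Lambda(x,y)$ be the quadratic form of $\left(\begin{smallmatrix}I&F'\\F&I\end{smallmatrix}\right)^{-1}$. The vector $\Upsilon u$ has the multivariate $t$ density $c_0|W|^{-1/2}\Lambda(u,\cdot)^{-a-q}$. So the analogue of $M_z$ with $\Upsilon$ in place of $\Upsilon'$ has kernel

$$n_z(u,v)=c_0|W|^{-1/2}\int_0^\infty y^{z+q-1}\Lambda(u,yv)^{-a-q}\,dy.$$

Since $|W|=|\tilde W|$ and $\tilde\Lambda(x,y)=\Lambda(y,x)$, the substitution $y\mapsto1/y$ gives $n_z(u,v)=\tilde n_{2a-z}(v,u)$. Hence $\int E|A_tu|^zdu=\int E|\tilde A_tu|^{2a-z}du$. Taking $t$th roots yields $k(z)=\tilde k(2a-z)=\tilde k(z)$. ∎

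## Appendix B. Rank-One Laplace Transforms

We use three classical identities (Watson, 1944). The second is Macdonald's formula. For positive arguments and real $\tau$,

$$K_\nu(y)=\int_0^\infty e^{-y\cosh\theta}\cosh(\nu\theta)\,d\theta,\tag{B.1}$$

$$2K_\nu(x)K_\nu(z)=\int_0^\infty\exp\Big\{-\frac12\Big(\frac{xy}z+\frac{xz}y+\frac{yz}x\Big)\Big\}K_\nu(y)\,\frac{dy}y,\tag{B.2}$$

$$\int_0^\infty e^{-y\cosh\theta}K_{i\tau}(y)\,dy=\frac{\pi\sin(\tau\theta)}{\sinh\theta\,\sinh(\pi\tau)}.\tag{B.3}$$

Also $|K_{i\tau}|\le K_0$, and $K_\nu$ decays exponentially at infinity. As $y\to0$, we have $K_0(y)\sim\log(1/y)$ and, for $\nu>0$, $y^\nu K_\nu(y)=2^{\nu-1}\Gamma(\nu)+O(y^\epsilon)$.

### B.1 An Exact Formula

Put $e_\xi(\Sigma)=\exp(-\xi'\Sigma\xi/2)$. Define a sub-Markov kernel on $\mathbb R^q\setminus\{0\}$ by $Qf(\xi)=E[e_\xi(\Psi)f(\Upsilon'\xi)]$. Then

$$Q^tf(\xi)=E[e_\xi(B_t)f(A_t'\xi)],\qquad P^te_\xi=\int Q^t(\xi,d\eta)\,e_\eta.$$

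We use polar coordinates $\xi=xu$ and $\eta=yv$, and write the argument of $Q^t$ as a function of $(y,v)$.

**Lemma B.1.** *For continuous $g$, and for $\nu\in[0,a)$ or $\nu$ purely imaginary,*

$$Q^t[y^aK_\nu(y)g(v)](xu)=x^aK_\nu(x)\,M_{a-\nu}^tg(u).$$

*Proof.* It suffices to take $t=1$. Multiply eqn. (A.1) by $e^{-\psi/2}y^aK_\nu(y)g(v)$, integrate, and substitute $\psi=xy/z$. The integral over $y$ is eqn. (B.2), which leaves

$$x^aK_\nu(x)\,\frac{c_0(u'Wu)^{a+q/2}}{2^{a+q}\Gamma(a+q)}\int_{\mathbb S}g(v)\int_0^\infty2K_\nu(z)\,e^{z\,u'Fv}z^{a+q-1}\,dz\,dv.$$

Inserting eqn. (B.1) and integrating over $z$ produces the kernel (2.3). The interchanges are justified by positivity for real $\nu$ and by $|K_{i\tau}|\le K_0$ otherwise. ∎

**Lemma B.2.** *Suppose $s=a$. Let $g$ be continuous on $\mathbb S$, and let $f$ be continuous on $\mathbb R^q\setminus\{0\}$ with*

$$\|f\|_*=\int_0^\infty\sup_v|f(yv)|\,K_0(y)y^{-a-1}dy<\infty.$$

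*Put $f_\tau(v)=\int_0^\infty f(yv)K_{i\tau}(y)y^{-a-1}dy$. Then*

$$\lambda^{-t}t^{1/2}\,Q^t[y^ae^{-y}g(v)](xu)\to\sqrt{2/\pi}\;\omega^{-1}x^aK_0(x)\,r(u)\,\ell(g),\tag{B.4}$$

$$\lambda^{-t}t^{3/2}\,Q^tf(xu)\to\sqrt{2/\pi}\;\omega^{-3}x^aK_0(x)\,r(u)\,\ell(f_0).\tag{B.5}$$

*For some $t_0$ and all $t\ge t_0$, the left sides are bounded in absolute value by $C\|g\|_\infty$ and $C\|f\|_*$, uniformly in $x$ and $u$.*

*Proof. Step 1: the directional operator.* For $|\varrho|\le\|F\|$, consider the symmetric density proportional to $(\cosh\theta-\varrho)^{-a-q}$. Let $\varphi_\varrho$ be its characteristic function. By eqn. (2.3), $m_{a\pm i\tau}(u,v)=m_a(u,v)\varphi_{u'Fv}(\tau)$. If $U_0=u,U_1,\ldots$ is the chain (A.2) with $z=a$, then

$$\lambda^{-t}M^t_{a+i\tau}g(u)=r(u)\,E\Big[\frac{g(U_t)}{r(U_t)}\prod_{l=1}^t\varphi_{U_{l-1}'FU_l}(\tau)\Big].$$

The following hold uniformly in $\varrho$.

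- Near zero, $\varphi_\varrho(\tau)=1-\omega_\varrho^2\tau^2/2+O(\tau^4)$, where the variance $\omega_\varrho^2$ is continuous and positive.
- On compact sets excluding zero, $|\varphi_\varrho|$ is bounded away from $1$.
- At infinity, $|\varphi_\varrho(\tau)|\le Ce^{-\epsilon|\tau|}$. To see this, shift the contour to $\operatorname{Im}\theta=\pm\epsilon$, where $\cos\epsilon>\|F\|$.

Consequently, for a possibly smaller $\epsilon$,

$$\|M^t_{a+i\tau}g\|_\infty\le C\lambda^te^{-\epsilon t\min(\tau^2,|\tau|)}\|g\|_\infty.\tag{B.6}$$

The stationary mean of $\omega^2_{U_0'FU_1}$ is $\omega^2$. The law of large numbers and convergence of the law of $U_t$ therefore give

$$\lambda^{-t}M^t_{a+i\tau/\sqrt t}\,g(u)\to e^{-\omega^2\tau^2/2}\,r(u)\,\ell(g).\tag{B.7}$$

*Step 2: inversion.* Fix $g\ge0$. Let $\Omega$ be the finite measure on $(0,\infty)$ defined by $\Omega(A)=Q^t[y^a1_A(y)g(v)](xu)$. By Lemma B.1,

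$$\int K_{i\tau}\,d\Omega=T(\tau):=x^aK_{i\tau}(x)M^t_{a+i\tau}g(u).$$

By eqn. (B.1), $T$ is the cosine transform of the continuous integrable function $\theta\mapsto\int e^{-y\cosh\theta}\Omega(dy)$. Since $T$ is integrable by eqn. (B.6), Fourier inversion gives

$$\int e^{-y\cosh\theta}\,\Omega(dy)=\frac2\pi\int_0^\infty T(\tau)\cos(\tau\theta)\,d\tau.\tag{B.8}$$

Choose $t_0$ with $\epsilon t_0>\pi$, and let $t\ge t_0$. Differentiate eqn. (B.8) in $\theta$ and compare with eqn. (B.3). Uniqueness of Laplace transforms shows that $y\,\Omega(dy)$ has density

$$\frac2{\pi^2}\int_0^\infty\tau\sinh(\pi\tau)\,T(\tau)K_{i\tau}(y)\,d\tau.$$

As $g$ is arbitrary, this identifies $Q^t(xu,\cdot)$. Fubini's theorem, justified by eqn. (B.6), now gives

$$Q^tf(xu)=\frac{2x^a}{\pi^2}\int_0^\infty\tau\sinh(\pi\tau)K_{i\tau}(x)\,M^t_{a+i\tau}f_\tau(u)\,d\tau.\tag{B.9}$$

*Step 3: asymptotics.* Consider eqn. (B.8) at $\theta=0$, and eqn. (B.9). By eqn. (B.6), the range $\tau>1$ is exponentially small relative to $\lambda^t$. On the remaining range, replace $\tau$ by $\tau/\sqrt t$. We have $\|f_\tau\|_\infty\le\|f\|_*$, and $f_\tau\to f_0$ uniformly as $\tau\to0$. Eqns. (B.6)–(B.7) and dominated convergence give both limits. The bounds follow in the same way, since $x^aK_0(x)$ is bounded. ∎

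### B.2 Asymptotics in the Three Regimes

With $R_0(x)=e^{-x}$, eqn. (3.2) gives $R_j'=R_{j-1}\ge0$ and $R_j+R_{j-1}=x^{j-1}/(j-1)!$. It also shows that $R_j(x)/x^j$ decreases from $1/j!$. Hence

$$0\le R_j(x)\le x^\gamma\qquad(x\ge0,\ \ j-1\le\gamma\le j).\tag{B.10}$$

Call $\gamma$ a *growth exponent* if $\gamma=j$ or $s/2<\gamma\le j$. In every regime there are growth exponents equal or arbitrarily close to $s/2$, and so there are some with $\gamma+j-1<a$. For every growth exponent, $w(\sigma)\le C\sigma^\gamma$. In particular, $h$ is well defined and continuous.

Define

$$G_t(\xi,\Sigma)=\int Q^t(\xi,d\eta)\,R_j(\eta'\Sigma\eta/2),\qquad\chi(xu)=\kappa\,x^aK_{a-s}(x)\,r(u)>0,$$

where in Regimes I, II and III, respectively, $\kappa$ equals

$$\frac1{2^jj!\,2^{a-s-1}\Gamma(a-s)},\qquad\frac{\sqrt{2/\pi}}{2^jj!\,\omega},\qquad\frac{\sqrt{2/\pi}}{\omega^3}.$$

**Lemma B.3.** *For each growth exponent $\gamma$ and all $t\ge t_0$,*

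$$\int Q^t(\xi,d\eta)|\eta|^{2\gamma}\le Cb_t(1+|\xi|^{2j}),\qquad G_t(\xi,\Sigma)\le Cb_t(1+|\xi|^{2j})\|\Sigma\|^\gamma.\tag{B.11}$$

*Moreover, $G_t(\xi,\Sigma)/b_t\to\chi(\xi)\Phi(\Sigma)$.*

*Proof.* The second bound follows from the first and eqn. (B.10). Write $\sigma=v'\Sigma v$.

*Regime I.* For $0\le z\le2a$,

$$\int Q^t(\xi,d\eta)|\eta|^z\le E|A_t'\xi|^z\le Ck(z)^t|\xi|^z.$$

Taking $z=2j$ gives the bound. For small $\epsilon<a-s$,

$$R_j(\sigma y^2/2)=\kappa\,\sigma^jy^aK_{a-s}(y)+O(y^{s+\epsilon}),$$

uniformly in $y>0$ and $v$. The first term gives the limit, by Lemmas B.1 and 2.1. The second contributes $O(k(s+\epsilon)^t)=o(\lambda^t)$.

*Regime II.* Both $y^a-y^ae^{-y}$ and $R_j(\sigma y^2/2)-\sigma^jy^ae^{-y}/(2^jj!)$ are $O(y^{a+1})$ at zero and of polynomial growth. Their norms $\|\cdot\|_*$ are thus finite, and they contribute $O(\lambda^tt^{-3/2})$. Lemma B.2, through eqn. (B.4), gives the bound and the limit.

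*Regime III.* Both $y^{2\gamma}$ and $R_j(\sigma y^2/2)$ have finite norm $\|\cdot\|_*$. Apply Lemma B.2, through eqn. (B.5). ∎

The difference $P^te_\xi-(-1)^jG_t(\xi,\cdot)$ is a polynomial of degree less than $j$. Taking a growth exponent with $\gamma+j-1<a$, dominated convergence gives

$$b_t^{-1}(I-\Pi)P^te_\xi\to(-1)^j\chi(\xi)\,h\tag{B.12}$$

pointwise, with both sides bounded by $C_\xi(1+\|\Sigma\|^\gamma)$. Applying $P$ and using $b_{t+1}/b_t\to\lambda$ shows that $Ph=\lambda h$. Likewise $\tilde P\tilde h=\lambda\tilde h$.

### B.3 The Constant

**Lemma B.4.** *The constant $c$ of eqn. (3.3) is positive and finite, and $c\,\langle\tilde h,e_\xi\rangle=(-1)^j\chi(\xi)$ for all $\xi\ne0$. In particular, neither $\tilde h$ nor, by symmetry, $h$ vanishes identically.*

*Proof.* By eqn. (2.2),

$$\langle(I-\Pi)P^te_\xi,e_\zeta\rangle=\langle e_\xi,(I-\Pi)\tilde P^te_\zeta\rangle.$$

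Eqn. (B.12) then gives $\chi(\xi)\langle h,e_\zeta\rangle=\tilde\chi(\zeta)\langle\tilde h,e_\xi\rangle$. Thus $(-1)^j\langle\tilde h,e_\xi\rangle=d\,\chi(\xi)$ for a constant $d$, which we must show equals $1/c$.

Fix $u\in\mathbb S$. Under $\mu$, put $\sigma=u'\Sigma u$ and $\bar h(\sigma)=E[\tilde h(\Sigma)\mid\sigma]$. Since $\Pi\tilde h=0$,

$$E[\bar h(\sigma)R_j(x^2\sigma/2)]=d\,\chi(xu).\tag{B.13}$$

We find $d$ by letting $x\to0$, which requires the behavior of $\bar h$ at infinity.

The block decomposition of the inverse Wishart law gives $\Sigma=\Sigma^\perp+\sigma YY'$, with $\Sigma^\perp\ge0$ and $(\Sigma^\perp,Y)$ independent of $\sigma$. Here $Y-u$ lies in $u^\perp$ and has density proportional to $(1+|\cdot|^2)^{-a-q/2}$. This is the law of $Z/(u'Z)-u$ when the standard normal law of $Z$ is weighted by $|u'Z|^{2a}$. Therefore

$$J(u):=\int E|v'Y|^s\,\tilde\ell(dv)>0\qquad\text{satisfies}\qquad\int J(u)\,\ell(du)=J.$$

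In Regime III, $j$ integrations by parts give $\int_0^\infty R_j(\theta)\theta^{-a/2-1}d\theta=|\Gamma(-a/2)|$. Substituting $\theta=\sigma y^2/2$ in the definition of $w$ then yields

$$w(\sigma)\sim\tfrac14|\Gamma(-a/2)|\,(\sigma/2)^{a/2}\log\sigma\qquad(\sigma\to\infty).$$

So in all regimes, $w(v'\Sigma v)/w(\sigma)\to|v'Y|^s$ as $\sigma\to\infty$ with $(\Sigma^\perp,Y)$ fixed. Since $w$ increases and $w(\sigma)/\sigma^j$ does not, this ratio is at most $(1+\|\Sigma^\perp\|+|Y|^2)^j$ for $\sigma\ge1$. The bound is integrable because $j<a$. The polynomial $\Pi\tilde\Phi$ contributes only $O(\sigma^{j-1})$ to $\bar h$. Hence

$$\bar h(\sigma)\sim J(u)\,w(\sigma)\qquad(\sigma\to\infty).\tag{B.14}$$

*Regime I.* Divide eqn. (B.13) by $x^{2j}/(2^jj!)$ and let $x\to0$. This gives $E[\tilde h(\Sigma)\sigma^j]=d\,r(u)$. Integration against $\ell$ gives $d=\langle\tilde h,\Phi\rangle=\langle\tilde h,h\rangle$. Here $\bar h$ is a polynomial of degree $j$ with leading coefficient $J(u)$, orthogonal to all lower degrees. So $d\,r(u)=E[\bar h^2]/J(u)>0$.

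*Regimes II and III.* The density of $\sigma$ is asymptotic to $2^{-a}\sigma^{-a-1}/\Gamma(a)$. Any bounded range of $\sigma$ contributes $O(x^{2j})=o(x^a\log(1/x))$ to eqn. (B.13). On the remaining range, use eqn. (B.14) and substitute $\theta=x^2\sigma/2$. The left side of eqn. (B.13) is then asymptotic to $J(u)\,x^a\log(1/x)$ times

$$\frac{2^{1-a}}{2^jj!\,\Gamma(a)}\quad\text{in Regime II},\qquad\frac{\Gamma(-a/2)^2}{2^{2a+1}\Gamma(a)}\quad\text{in Regime III}.$$

The right side is asymptotic to $d\,\kappa\,r(u)\,x^a\log(1/x)$. Equating the coefficients and integrating against $\ell$ gives $d=1/c$. ∎

## Appendix C. Proof of Theorem 3.2

Fix a positive definite $\Sigma_0$. Constants in this appendix may depend on it.

### C.1 Domination of the Density

**Lemma C.1.** *Let $\gamma$ be a growth exponent with $\gamma+j-1<a$. The functions*

$$g_t=b_t^{-1}(I-\Pi)p_t(\Sigma_0,\cdot),\qquad t>t_0,$$

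*are equicontinuous on bounded subsets of $\{\Sigma\ge0\}$, and $|g_t(\Sigma)|\le C(1+\|\Sigma\|^\gamma)$.*

*Proof.* The reverse-time innovations have joint density

$$\tilde f(\Psi,\Upsilon)=C\,|\Psi|^{-a-2q}\exp\Big[-\tfrac12\operatorname{tr}\Psi^{-1}\{\tilde W+(\Upsilon-F')(\Upsilon-F')'\}\Big].$$

Extend it by zero to symmetric $\Psi$ that are not positive definite. Each derivative in $\Psi$ is $\tilde f$ times a polynomial in $\Psi^{-1}$ and $\Upsilon$. Since $\tilde W$ is positive definite, the extension is smooth. On $\{\Psi\le\Sigma_0\}$, it and each of its $\Psi$-derivatives are bounded by $Ce^{-\epsilon\operatorname{tr}\Upsilon\Upsilon'}$.

Both sides of eqn. (2.2) therefore have continuous Lebesgue densities, which must agree at every positive definite pair. Writing $\mu(\Sigma_0)$ for the density of $\mu$, we obtain

$$p_1(\Sigma_0,\Sigma)=\frac1{\mu(\Sigma_0)}\int\tilde f(\Sigma_0-\Upsilon\Sigma\Upsilon',\Upsilon)\,d\Upsilon,\qquad p_{t+1}(\Sigma_0,\cdot)=\tilde P^tp_1(\Sigma_0,\cdot).$$

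The function $p_1(\Sigma_0,\cdot)$ is bounded and smooth on $\{\Sigma\ge0\}$, with bounded derivatives.

Let $\partial_D$ denote differentiation in $\Sigma$ along $D\ge0$, and let $\xi_1',\ldots,\xi_q'$ be the rows of $\Upsilon$. We have $\|\Upsilon D\Upsilon'\|^j\le C\sum_i(\xi_i'D\xi_i)^j$. The integrand and its derivatives vanish unless $\Upsilon\Sigma\Upsilon'\le\Sigma_0$, and in that case $e_{\xi_i}(\Sigma)\ge e^{-\|\Sigma_0\|/2}$ for every $i$. Hence

$$|\partial_D^jp_1(\Sigma_0,\Sigma)|\le C\int e^{-\epsilon|\xi|^2}(\xi'D\xi)^je_\xi(\Sigma)\,d\xi.$$

Now differentiate $p_{t+1}(\Sigma_0,\Sigma)=E\,p_1(\Sigma_0,\tilde B_t+\tilde A_t\Sigma\tilde A_t')$ under the expectation, as is permitted by $E\|\tilde A_t\|^{2j}<\infty$. This gives

$$|\partial_D^jp_{t+1}(\Sigma_0,\Sigma)|\le C\int e^{-\epsilon|\xi|^2}\int\tilde Q^t(\xi,d\eta)\,(\eta'D\eta)^je_\eta(\Sigma)\,d\xi.\tag{C.1}$$

By eqn. (B.11) with exponent $j$, the right side is at most $Cb_t\|D\|^j$. The derivative on the left is a polynomial in $D$, and the cone has interior points. So all partial derivatives of order $j$ are $O(b_t)$, uniformly in $\Sigma$.

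Let $T_{t+1}$ be $p_{t+1}(\Sigma_0,\cdot)$ minus its Taylor polynomial of degree $j-1$ at $0$. The preceding bound makes the functions $T_{t+1}/b_t$ uniformly Lipschitz on bounded sets. Taylor's formula, eqn. (C.1) with $D=\Sigma$, and eqns. (3.2) and (B.11) give

$$|T_{t+1}(\Sigma)|\le C\int e^{-\epsilon|\xi|^2}\tilde G_t(\xi,\Sigma)\,d\xi\le Cb_t\|\Sigma\|^\gamma.$$

Thus the polynomial $\Pi T_{t+1}$ has coefficients $O(b_t)$. Since $g_{t+1}=b_{t+1}^{-1}(I-\Pi)T_{t+1}$, the lemma follows. ∎

### C.2 A Gap Between Singular Values

**Lemma C.2.** *Let $q\ge2$, and let $d_1\ge d_2$ be the two largest singular values of $A_m$. For every $\delta<s/2$ sufficiently close to $s/2$,*

$$E[d_1^{2\delta-1}d_2]=o(\lambda^m)\qquad(m\to\infty).$$

*Proof.* For $x\ne0$, put $N(x)=|x|\,r(x/|x|)^{1/s}$. Then $E\,N(\Upsilon'x)^s=\lambda N(x)^s$, and $c_1|x|\le N(x)\le c_2|x|$ for positive constants $c_1,c_2$. For a nonzero decomposable bivector $\zeta$, put

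$$N_2(\zeta)=\inf\{N(x)N(y):x\wedge y=\zeta\},\qquad\text{so that}\qquad c_1^2|\zeta|\le N_2(\zeta)\le c_2^2|\zeta|.$$

The infimum may be restricted to pairs which, after each vector is rescaled, belong to the compact set

$$\mathcal C=\{(x,y):N(x)=N(y)=1,\ |x\wedge y|\ge c_2^{-2}\}.$$

On $\mathcal C$, the pair $(\Upsilon'x,\Upsilon'y)$ has an everywhere positive density, so $N(\Upsilon'x)/N(\Upsilon'y)$ is not almost surely constant. The Cauchy–Schwarz inequality is therefore strict:

$$E[\{N(\Upsilon'x)N(\Upsilon'y)\}^{s/2}]<\lambda.$$

By continuity, the left side has a maximum $\lambda_2<\lambda$ on $\mathcal C$. Taking infima gives

$$E\,N_2\{(\wedge^2\Upsilon')\zeta\}^{s/2}\le\lambda_2\,N_2(\zeta)^{s/2}.$$

Iterating and summing over coordinate bivectors yields $E(d_1d_2)^{s/2}\le C\lambda_2^m$.

Now $s>1$ and $d_2\le(d_1d_2)^{1/2}$. Hölder's inequality gives

$$E[d_1^{2\delta-1}d_2]\le C\big\{\lambda_2^{1/s}k(z)^{1-1/s}\big\}^m,\qquad z=\frac{(2\delta-1)s}{s-1}.$$

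As $\delta\uparrow s/2$ we have $k(z)\to\lambda$, so the quantity in braces is eventually less than $\lambda$. ∎

### C.3 Identification of the Limit

Choose $\delta$ with $\max(j-1,\tfrac12)<\delta<s/2$, and such that Lemma C.2 applies if $q\ge2$. Given $\alpha<2a/s$, choose a growth exponent with $\gamma+\delta<a$ and $\alpha\gamma<a$. This is possible because $s\le a$. Put

$$\Delta_t=g_t-c\,h(\Sigma_0)\tilde h.$$

Then $\Pi\Delta_t=0$ and, by Lemma C.1, $|\Delta_t|\le C(1+\|\Sigma\|^\gamma)$.

*Step 1: rank one.* For bounded $f$,

$$\langle g_t,f\rangle=b_t^{-1}\{(I-\Pi)P^tf\}(\Sigma_0).\tag{C.2}$$

Eqn. (B.12) and Lemma B.4 therefore give $\langle\Delta_t,e_\xi\rangle\to0$ for every $\xi$.

We extend this to $e_\Theta(\Sigma)=\exp\{-\operatorname{tr}(\Theta\Sigma)/2\}$ for every $\Theta\ge0$. There is nothing to prove if $q=1$, so let $q\ge2$.

*Step 2: nearly rank one.* Let $\theta_1\ge\theta_2$ be the two largest eigenvalues of $\Theta$. Write $\Theta=\xi\xi'+\Theta_2$, with $\Theta_2\ge0$ and $\|\Theta_2\|=\theta_2$. Put $x=\operatorname{tr}(\Theta\Sigma)/2$ and $y=\operatorname{tr}(\Theta_2\Sigma)/2\le x$. Then

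$$0\le R_j(x)-R_j(x-y)\le x^{\delta-1/2}y^{1/2}.$$

Indeed, for $j=1$ the difference is at most $\min(1,y)\le y^\delta$. For $j\ge2$ it is at most $yR_{j-1}(x)\le yx^{\delta-1}$.

Up to sign and a polynomial of degree less than $j$, this difference equals $e_\Theta-e_\xi$. Since $\Pi\Delta_t=0$ and $\gamma+\delta<a$, Step 1 gives

$$\limsup_{t\to\infty}|\langle\Delta_t,e_\Theta\rangle|\le C\,\theta_1^{\delta-1/2}\theta_2^{1/2},\tag{C.3}$$

with $C$ independent of $\Theta$.

*Step 3: general rank.* Fix $m$. Eqn. (C.2), the relation $\tilde P\tilde h=\lambda\tilde h$ and $b_t/b_{t+m}\to\lambda^{-m}$ give

$$\langle\Delta_{t+m},e_\Theta\rangle=\lambda^{-m}\langle\Delta_t,P^me_\Theta\rangle+o(1)=\lambda^{-m}E\big[e_\Theta(B_m)\,\langle\Delta_t,e_{A_m'\Theta A_m}\rangle\big]+o(1).$$

The random variable in brackets is bounded uniformly in $t$, and $A_m'\Theta A_m\le\|\Theta\|A_m'A_m$. The reverse Fatou lemma and eqn. (C.3) yield

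$$\limsup_{t\to\infty}|\langle\Delta_t,e_\Theta\rangle|\le C\|\Theta\|^\delta\lambda^{-m}E[d_1^{2\delta-1}d_2].$$

Letting $m\to\infty$, Lemma C.2 shows that $\langle\Delta_t,e_\Theta\rangle\to0$.

*Step 4: compactness.* By Lemma C.1 and the Arzelà–Ascoli theorem, every subsequence of $(\Delta_t)$ has a further subsequence converging uniformly on bounded sets to a continuous function $\Delta$. By dominated convergence, the finite signed measure $\Delta\mu$ has zero Laplace transform. Hence $\Delta=0$. So $\Delta_t\to0$ uniformly on bounded sets. Since $\alpha\gamma<a$, dominated convergence also gives convergence in $L^\alpha(\mu)$. ∎

## Appendix D. Proof of Theorem 3.3

Here $j=1$. We need a bound with controlled dependence on the starting matrix.

*Step 1: one transition.* We claim that for positive definite $\Sigma\le\Sigma^*$,

$$\|P(\Sigma,\cdot)-P(\Sigma^*,\cdot)\|_{TV}\le C(\log|\Sigma^*|-\log|\Sigma|).\tag{D.1}$$

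We may assume that the difference of logarithms is at most $1$. Put

$$G=\Sigma^{-1/2}(\Sigma^{1/2}\Sigma^*\Sigma^{1/2})^{1/2}\Sigma^{-1/2}.$$

Then $G\Sigma G=\Sigma^*$, and $G\ge I$ by operator monotonicity of the square root. Thus $\|G-I\|\le|G|-1\le C(\log|\Sigma^*|-\log|\Sigma|)$.

A transition from $\Sigma^*$ is a transition from $\Sigma$ with $\Upsilon$ replaced by $\Upsilon G$. Given $\Psi$, the Kullback–Leibler divergence of the law of $\Upsilon G$ from that of $\Upsilon$ is

$$\tfrac q2(\operatorname{tr}G^2-q-\log|G^2|)+\tfrac12\operatorname{tr}\{(G-I)F'\Psi^{-1}F(G-I)\}.$$

Its mean is at most $C\|G-I\|^2$, and Pinsker's inequality gives eqn. (D.1).

*Step 2: log determinants.* Put $L_t(\Sigma)=E\log|B_t+A_t\Sigma A_t'|$, which increases with $\Sigma$. Chains driven by the same innovations remain ordered, so eqn. (D.1) gives

$$\|P^{t+1}(\Sigma,\cdot)-P^{t+1}(\Sigma^*,\cdot)\|_{TV}\le C\{L_t(\Sigma^*)-L_t(\Sigma)\}.\tag{D.2}$$

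The function $(1+\|\Sigma\|)\log|\Sigma|$ is $\mu$-integrable. Lemma C.1, applied at the two starting matrices $I$ and $2I$, thus gives $L_t(2I)-L_t(I)\le Cb_t$.

Let $x_1,\ldots,x_q$ be the eigenvalues of $B_t^{-1}A_tA_t'$. For $\theta>0$,

$$\frac d{d\theta}\log|B_t+\theta A_tA_t'|=\sum_i\frac{x_i}{1+\theta x_i}\le\max(1,2/\theta)\sum_i\log\frac{1+2x_i}{1+x_i}.$$

Integrating in $\theta$ and taking expectations gives $L_t(NI)-L_t(N^{-1}I)\le CNb_t$ for all $N\ge1$.

*Step 3: conclusion.* Let $N(\Sigma)=\max(\|\Sigma\|,\|\Sigma^{-1}\|)$. Both $\Sigma$ and $I$ lie between $N(\Sigma)^{-1}I$ and $N(\Sigma)I$. Eqn. (D.2) therefore bounds $\|P^t(\Sigma,\cdot)-P^t(I,\cdot)\|_{TV}$ by $CN(\Sigma)b_t$. As $\mu(N)<\infty$,

$$\|P^t(\Sigma,\cdot)-\mu\|_{TV}\le CN(\Sigma)\,b_t.\tag{D.3}$$

Since $\Sigma_1\ge\Psi_1$ and $E\|\Psi_1^{-1}\|<\infty$, we have $PN(\Sigma)\le C(1+\|\Sigma\|)$ for every $\Sigma\ge0$. Integrating eqn. (D.3) against $\mu_0P$ gives the stated bound.

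Eqn. (D.3) also allows the $L^1(\mu)$ limit in Theorem 3.2 to be integrated over the starting matrix. Integration against $\mu_0P$, with $\mu_0P(h)=\lambda\mu_0(h)$ and $b_{t+1}/b_t\to\lambda$, gives the limit for $\mu_0P^t$. Integration of the norms against $\mu$ gives the limit for $\beta(t)$. ∎
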